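# Exact Conditions for the Convergence of Sequential Regression Imputation with Valid Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential regression imputation fills in each incomplete variable from a regression on the others, refitting the regressions as the imputations change. Zhu and Raghunathan (2015) stated that, with validly specified regressions and at most one missing value per record, the large sample iteration converges to the true conditional distributions. Their argument shows that the truth is a fixed point. We show that the iteration can fail to reach it, and we determine exactly when convergence is guaranteed. For categorical data and a continuous missing at random mechanism with arbitrary patterns, all valid canonical link regressions converge from all starting values if and only if two conditions hold. Non-nested patterns must each omit a single variable, and an explicit index of missingness must be at most one. Under single variable missingness, sufficiency holds on general sample spaces without compatibility. There, an index below one also gives a geometric rate, stability under misspecification, and a finite sample error bound that holds at every iteration.

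**Key Words:** Chained equations; Exponential family; Global convergence; Incompatible conditionals; Kullback–Leibler divergence; Missing at random

## 1 Introduction

### 1.1 Background

Suppose that values of $Y_1,\dots,Y_p$ are missing at random (MAR). The sequential regression algorithm (Van Buuren and Oudshoorn 1999; Raghunathan et al. 2001) visits the variables in turn. At $Y_j$ it fits a model $m_j(y_j\mid y_{-j},\theta_j)$ to the records in which $Y_j$ is observed, using the current imputations of the predictors. It then redraws the missing values of $Y_j$ from the fitted model. The fitted models need not be the conditionals of any joint distribution, so the theory of Gibbs sampling does not apply.

Hughes et al. (2014) gave conditions under which the algorithm agrees with joint modeling. Liu et al. (2014) studied its stationary distribution, assuming that one exists. Zhu and Raghunathan (2015), hereafter ZR, studied the deterministic iteration obtained as the sample size grows. Their Theorems 1 and 3 assert convergence to the true conditionals for valid models under single variable missingness, and they left open the exact conditions for more complex patterns. Näf, Scornet and Josse (2024) showed that the true conditionals are identified by the regression steps under general MAR. Zou and Näf (2026) proved convergence of the population iteration when the conditionals are unrestricted and the iterates are precompact. They also observed that the proof in ZR identifies a fixed point without establishing convergence to it. Their own argument uses exact conditional distributions and does not cover fitted parametric regressions.

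A bivariate example shows that an additional hypothesis is needed. Let $X$ and $Y$ be binary, with
$$f(x,y)\propto 9^{x+y}\exp\{-10(4x+4y-7xy)\}.$$
Completely at random (MCAR), let 40% of the records lack $X$ and another 40% lack $Y$. The imputer uses
$$\operatorname{logit}m(y=1\mid x,\beta)=\log 9-\beta(4-7x),$$
and the same model, with its own coefficient, for $X$ given $Y$. Both models are correct at $\beta=10$, and the hypotheses of Theorem 1 of ZR hold. Yet if the missing values are first set to one, every fitted coefficient is negative (Appendix 2). More than 99% of the records are truly $(0,0)$, and their missing entries are forever imputed as one with probability above 0.9.

Our main result, Theorem 3, characterizes the mechanisms under which such a failure is impossible. Section 2 gives the definitions, and Section 3 treats two variables. Section 4 treats single variable missingness, arbitrary patterns and finite samples. Section 5 discusses the limitations. The theorems are proved in Appendix 1.

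## 2 Classification of Model Sequences and Missing Data Mechanisms

Let $Y$, with $p\ge2$ coordinates, have a positive density $f$ with respect to a $\sigma$-finite product measure, and let $f_j(y_j\mid y_{-j})$ be its conditionals. Let $R\subseteq\{1,\dots,p\}$ be the set of missing coordinates and put $\pi_r(y)=\Pr(R=r\mid Y=y)$. We assume MAR, so $\pi_r$ depends only on the observed part $y_{-r}$. Each $\pi_r$ is either identically zero or everywhere positive, and in the second case $r$ is a *pattern*. The empty set is always a pattern.

Write $P_r$ for the measure with density $\pi_rf$. The subscripts $0$ and $j$ abbreviate $\emptyset$ and $\{j\}$. For measures of equal mass, $D(Q\|P)=\int\log(dQ/dP)\,dQ$.

> **Definition 1 (Log-linear Model Sequence):** The sequence is log-linear if each model has the form
> $$m_j(y_j\mid y_{-j},\theta)=\exp\{\theta^TT_j(y)+o_j(y)\}/Z_j(\theta,y_{-j}),$$
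> where $T_j$ and $o_j$ are known functions and $\theta$ ranges over a convex set $\Theta_j$.

This class contains normal regression with unknown variance, as well as logistic, multinomial logit, Poisson and canonical gamma regression. Any transformations and interactions of the predictors are allowed, and no relation among the $p$ models is required.

> **Definition 2 ($\varepsilon$-Valid Model Sequence):** The sequence is $\varepsilon$-valid if each $\Theta_j$ contains a $\theta_j^*$ such that $|\log\{m_j(y_j\mid y_{-j},\theta_j^*)/f_j(y_j\mid y_{-j})\}|\le\varepsilon$ for all $y$. It is valid if $\varepsilon=0$.

ZR call valid sequences weakly incompatible.

The state of the large sample algorithm is a family $(Q_r)$, where $Q_r$ describes the completed records of pattern $r$. It has the same $y_{-r}$ marginal as $P_r$, so $Q_0=P_0$. Put
$$Q^{[j]}=\sum_{r\not\ni j}Q_r,\qquad u_j(\theta;y)=T_j(y)-E_\theta(T_j\mid y_{-j}),\qquad S_j(\theta)=\int u_j(\theta;y)\,dQ^{[j]},$$
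and define $P^{[j]}$ likewise. Step $j$ has two parts.

**Fit.** Choose $\theta_j\in\Theta_j$ such that $u_j(\theta_j;\cdot)$ is $Q^{[j]}$-integrable and
$$(\theta_j-\theta)^TS_j(\theta_j)\ge0\quad\text{for all }\theta\in\Theta_j.\tag{1}$$

**Impute.** For every $r\ni j$, keep the $y_{-j}$ marginal of $Q_r$ and replace its conditional law of $y_j$ by $m_j(\cdot\mid y_{-j},\theta_j)$.

Condition (1) is the first order condition for maximum likelihood. It holds at any root of the score equation, which is the estimate used by ZR. On a finite sample space with unrestricted coefficients a root always exists, because $P_0$ gives every cell positive mass.

An iteration performs the $p$ steps in a fixed, arbitrary order. Steps for fully observed variables do nothing. A *run* is any infinite sequence of such iterations. It *converges to the truth* if $\|Q_r^{(t)}-P_r\|_1\to0$ for every pattern and $E\|m_j^{(t)}(\cdot\mid Y_{-j})-f_j(\cdot\mid Y_{-j})\|_1\to0$ for every incomplete variable. The *marginal start* is the customary initialization, which draws each missing $Y_j$ independently from the distribution of its observed values.

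> **Definition 3 (Missingness Index):** Let $J$ be the set of $j$ for which $\{j\}$ is a pattern. Define
> $$c_j=\operatorname*{ess\,sup}\ \Pr(R=\{j\}\mid Y_{-j},\,R\subseteq\{j\}),\qquad C=\sum_{j\in J}c_j,\qquad \bar C=\sum_{j\in J}\sup_y\frac{\pi_j(y)}{\pi_0(y)+\pi_j(y)}.$$

Thus $c_j$ is the largest nonresponse rate for $Y_j$ among records that are otherwise complete. The index $C$ is determined by the distribution of the observed data, and $\bar C$ by the mechanism alone. We have $C\le\bar C$, with equality under MCAR.

> **Definition 4 (Almost Nested Patterns):** The patterns are almost nested if, whenever neither of two patterns contains the other, both are singletons.

Monotone patterns and single variable patterns are both almost nested.

## 3 Bivariate Missing Data

We begin with the setting of Theorem 1 of ZR. Write $V_j=D(Q_j\|P_j)$ for the error in the imputations of pattern $\{j\}$.

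**Theorem 1.** *Let $p=2$, with patterns $\emptyset,\{1\},\{2\}$ and with $Y_1$ visited first. If $c_1+c_2\le1$, every run of a valid log-linear sequence with finite $V_1^{(0)},V_2^{(0)}$ converges to the truth, and*
$$V_2^{(t)}\le\left\{\frac{c_1c_2}{(1-c_1)(1-c_2)}\right\}^tV_2^{(0)}.$$
*Under MCAR the condition is $\pi_1\pi_2\le\pi_0^2$. For any MCAR proportions with $\pi_1\pi_2>\pi_0^2$, some categorical distribution and valid log-linear sequence fail to converge to the truth from the marginal start.*

**Example 1 (Incompatible Normal Regressions):** For bivariate normal data, ZR discuss regressing $Y_1$ on $Y_2$, and $Y_2$ on $(Y_1,Y_1^2)$. This sequence is valid and log-linear. Under MCAR, Theorem 1 gives global convergence whenever at least one third of the records are complete.

**Example 2 (A Noncanonical Link):** Log-linearity cannot be dropped. For any MCAR proportions $\pi_1,\pi_2>0$, however small, two valid complementary log-log regressions can fail to converge to the truth. Appendix 2 gives the construction.

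## 4 Multivariate Missing Data

### 4.1 Single variable missingness

Suppose that every nonempty pattern is a singleton and that $|J|\ge2$. (When $|J|=1$, the only regression uses the complete cases alone.) Put $\Delta=\max_{j\in J}V_j/c_j$. When $C\le1$, the divergence of the completed data distribution from $f$ is at most $\sum_jV_j\le\Delta$.

**Theorem 2.** *Consider any run of a log-linear sequence with $\Delta^{(0)}<\infty$.*

*(a) If the sequence is valid and $C\le1$, the run converges to the truth.*

*(b) If the sequence is $\varepsilon$-valid and $C<1$, then for every $t$,*
$$\sqrt{\Delta^{(t)}}\le C^{t/2}\sqrt{\Delta^{(0)}}+\frac{\sqrt2\,\varepsilon}{(1-\sqrt C)\sqrt{1-C}}.$$
*In particular, $\Delta^{(t)}\le C^t\Delta^{(0)}$ for a valid sequence.*

The constants depend on the data, the models and the dimension only through $C$. ZR found by simulation that well fitting incompatible models give nearly correct imputations. Part (b) proves such a statement for log-linear models, whether or not the iteration settles down.

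### 4.2 Arbitrary patterns

A *categorical distribution* will mean a strictly positive distribution on a finite grid $\mathcal Y_1\times\dots\times\mathcal Y_p\subset\mathbb R^p$, with at least two levels per variable.

**Theorem 3.** *Fix a MAR mechanism with continuous functions $\pi_r$ on $\mathbb R^p$, and fix the order of the steps. The following are equivalent.*

*(i) For every categorical distribution and every valid log-linear sequence, every run converges to the truth.*

*(ii) Statement (i) holds for runs from the marginal start whose models are the conditionals of a one-parameter joint exponential family containing $f$.*

*(iii) The patterns are almost nested and $\bar C\le1$.*

By (ii), neither compatibility nor the customary start enlarges the class of safe mechanisms. The criterion has simple consequences under MCAR.

- For single variable missingness it reads $\sum_j\pi_j/(\pi_0+\pi_j)\le1$. This holds for every $p$ when half of the records are complete.
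- If two variables are deleted independently at rates $q_1$ and $q_2$, it reads $q_1+q_2\le1$.
- If three or more variables are deleted independently, it fails at all positive rates.

In the last case the unfavorable distribution depends on the rates. For a fixed distribution, light missingness is safe for all patterns and all valid log-linear models.

**Theorem 4.** *Let $f$ be categorical, and put $b=\min_{j,y}f_j(y_j\mid y_{-j})$ and $a_r=\max_y\pi_r(y)/\pi_0(y)$. If*
$$\Lambda=\sum_{r\ne\emptyset}a_r\,b^{-4|r|}<4,$$
*then every run of every valid log-linear sequence converges to the truth at a geometric rate.*

### 4.3 Finite samples

Return to the setting of Section 4.1, and run the random algorithm on $n$ independent records. Each $\theta_j$ is either the maximum likelihood estimate over $\Theta_j$, or a posterior draw under a positive, continuously differentiable prior density on $\Theta_j$. We use two regularity conditions.

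1. Each $\Theta_j$ is compact, has nonempty interior, and lies in an open set on which $Z_j(\cdot,y_{-j})$ is finite for all $y_{-j}$. For some $\mu>0$, $\int\operatorname{Cov}_\theta(T_j\mid y_{-j})\,dP_0\succeq\mu I$ on $\Theta_j$.
2. Each map $\theta\mapsto u_j(\theta;y)$ has supremum norm and Lipschitz constant at most $F(y)$, where $F\ge1$. For each $k\in J$, the function $G_k(y_{-k})=\sup_{\theta\in\Theta_k}E_\theta(F^2\mid y_{-k})$ satisfies $EG_k^2<\infty$.

**Theorem 5.** *Suppose that the sequence is valid and log-linear, that $C<1$, and that conditions 1 and 2 hold. There is a constant $\kappa$ such that, for all initial imputations, all $j\in J$ and all $n,t\ge1$,*
$$E|\theta_j^{(t)}-\theta_j^*|^2\le\kappa\,(C^t+n^{-1}).$$

Thus $O(\log n)$ iterations attain the parametric rate, and $n$ and $t$ may grow in any manner. No stationary distribution is assumed.

## 5 Discussion

Valid models make the truth a fixed point. Whether they guarantee that it is reached depends on the missing data mechanism, and Theorem 3 describes this dependence exactly. The proofs reveal two sources of failure. When $\bar C>1$, badly imputed predictors can outweigh the complete cases. When the patterns are not almost nested, two imputed values in one record can hold each other in a rare configuration, which then distorts a third regression.

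The necessity in Theorem 3 is a worst case statement, and particular families of models may converge more widely. The counterexamples concern the large sample iteration of ZR, and we make no claim about the stationary law of their finite sample chains. Theorems 3 and 4 are restricted to categorical data, and the constant in Theorem 4 is not claimed to be sharp. Theorem 5 is proved only for single variable missingness.

## Appendix 1

### Part 1: A bound for one step

For a given $\theta$, write $m=m_j(\cdot\mid y_{-j},\theta)$ and put
$$d_j(y_{-j})=D(m\|f_j),\qquad A=\int d_j\,dQ^{[j]},\qquad K=D(Q^{[j]}\|P^{[j]}).$$
Since $Q^{[j]}\ge P_0$, and by the log-sum inequality,
$$\int d_j\,dP_0\le A,\qquad K\le\sum_{r\not\ni j}D(Q_r\|P_r).\tag{2}$$

The next lemma is a conditional form of the Pythagorean relation for exponential families (Csiszár 1975). Takabatake and Akaho (2021) apply related geometry to Gibbs-type sampling with fixed incompatible conditionals.

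**Lemma 1.** *Let $K<\infty$ and let $u_j(\theta;\cdot)$ be $Q^{[j]}$-integrable. For a valid model,*
$$A\le K-(\theta-\theta_j^*)^TS_j(\theta).\tag{3}$$
*For an $\varepsilon$-valid model and $\theta$ satisfying (1), we have $\sqrt A\le\sqrt K+\sqrt2\,\varepsilon$.*

**Proof:** Write $Q=Q^{[j]}$, $P=P^{[j]}$, $g=dQ/dP$ and $\ell=\log(m/f_j)$. The density of $P$ is $(1-\sum_{r\ni j}\pi_r)f$, and by MAR the first factor is free of $y_j$. So $P$ has conditional $f_j$, as noted by Näf, Scornet and Josse (2024). It follows that $\int e^\ell dP=\int dP=\int g\,dP$. The inequality $g\ell\le g\log g-g+e^\ell$ now shows that $\ell^+$ is $Q$-integrable and that $\int\ell\,dQ\le K$.

Let $\zeta=\log\{m_j(\cdot\mid y_{-j},\theta_j^*)/f_j\}$, and let $E_m$ integrate over $y_j$ under $m$. Log-linearity gives
$$\ell-d_j=(\theta-\theta_j^*)^Tu_j(\theta;y)+\zeta-E_m\zeta.$$
The right side is $Q$-integrable. Since $0\le d_j\le\ell^++|\ell-d_j|$, so is $d_j$. Therefore
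$$A\le K-(\theta-\theta_j^*)^TS_j(\theta)-\int(\zeta-E_m\zeta)\,dQ.$$
With $\zeta=0$ this is (3). In general, the last integral is bounded in absolute value by
$$\varepsilon\int\{\|Q(\cdot\mid y_{-j})-f_j\|_1+\|m-f_j\|_1\}\,dQ\le\sqrt2\,\varepsilon(\sqrt K+\sqrt A).$$
Here we used the inequalities of Pinsker and Jensen and the chain rule for $D$. Under (1) we obtain $A-K\le\sqrt2\,\varepsilon(\sqrt A+\sqrt K)$, which gives the second claim. ∎

### Part 2: Proof of Theorem 2

Put $W_j=V_j/c_j$. Since $|J|\ge2$ and $C\le1$, each $c_j$ lies in $(0,1)$. By Definition 3, the $y_{-j}$ marginal of $P_j$ is at most $c_j/(1-c_j)$ times that of $P_0$. After step $j$ we have $V_j=\int d_j\,dP_j$. So (2) gives
$$W_j^{\rm new}\le\frac{A}{1-c_j},\qquad K\le\sum_{k\ne j}c_kW_k\le(C-c_j)\Delta\le C(1-c_j)\Delta,\tag{4}$$
where $\Delta$ is evaluated just before the step.

*Proof of (b).* Put $\delta=\sqrt2\,\varepsilon$. By Lemma 1 and (4),
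$$\sqrt{W_j^{\rm new}}\le\sqrt{C\Delta}+\delta/\sqrt{1-C}.\tag{5}$$
With $z=\delta/\{(1-\sqrt C)\sqrt{1-C}\}$, this reads $\sqrt{W_j^{\rm new}}-z\le\sqrt C(\sqrt\Delta-z)$. Hence $(\sqrt\Delta-z)_+$ never increases. An iteration updates every $W_j$, so it multiplies this quantity by at most $\sqrt C$. This proves (b).

*Proof of (a).* At a step $j\in J$, let $\gamma=\sum_{k\ne j}V_k-K\ge0$. Lemma 1 gives $A\le K$, so
$$W_j^{\rm new}\le\sum_{k\ne j}\frac{c_k}{1-c_j}W_k-\gamma\le\Delta-\gamma.$$
The weights here sum to at most one, so $\Delta$ never increases. Every other $W_k$ is updated before $W_j$ changes again, and its bound puts weight at least $c_{\min}=\min_ic_i$ on $W_j^{\rm new}$. Thus $\Delta$ falls by at least $c_{\min}\gamma$ within $p$ steps. As $\Delta$ has a finite limit, $\gamma\to0$.

With $g=dQ^{[j]}/dP^{[j]}$, we can write
$$\gamma=\sum_{r\not\ni j}\int\log\frac{dQ_r}{g\,dP_r}\,dQ_r.$$
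This is a divergence between two measures on the pairs $(r,y)$, of equal mass at most one. Pinsker's inequality gives $\sum_{r\not\ni j}\|Q_r-gP_r\|_1\to0$.

The term $r=\emptyset$ shows that $\int|1-g|\,dP_0\to0$. Since $P^{[j]}\ll P_0$, we have $g\to1$ in $P^{[j]}$-measure, and then in $L^1(P^{[j]})$ by Scheffé's lemma. Hence $\|Q_k-P_k\|_1\to0$ for $k\ne j$. Varying $j$ covers every $k\in J$. Finally, $\|Q_k-P_k\|_1=E\{\pi_k\|m_k-f_k\|_1\}$. Since $\pi_k>0$ and $\|m_k-f_k\|_1\le2$, we get $E\|m_k-f_k\|_1\to0$. ∎

### Part 3: Proof of Theorems 1 and 3

Clearly (i) implies (ii).

If the patterns are almost nested, every pattern of size at least two contains $J$. The regressions for $j\in J$ then use only the complete cases and the singleton patterns. We use this fact twice.

**(iii) implies (i).** All divergences are finite for a categorical distribution. If $|J|\ge2$, the proof of Theorem 2(a) applies unchanged to the singleton patterns, so $Q_j\to P_j$ and $m_j\to f_j$ for $j\in J$.

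Treat each remaining nonempty pattern $r$ by induction on its size. If $j\in r$, every pattern not containing $j$ is a proper subset of $r$, and so converges. On a finite grid its divergence also tends to zero. Lemma 1 and (2) give $m_j\to f_j$.

For fixed $y_{-r}$, the transition matrices that update $y_r$ over one iteration therefore converge to the Gibbs matrix of $f(y_r\mid y_{-r})$. That matrix is strictly positive, so it contracts total variation by some factor $\lambda<1$. The error satisfies $e_{t+1}\le\lambda e_t+o(1)$, and thus $Q_r\to P_r$.

**(ii) implies (iii).** We give two constructions. Both have the form
$$f(y)\propto\prod_iw(y_i)\,e^{-LH(y)},\qquad m_j(y_j\mid y_{-j},\beta)\propto w(y_j)\,e^{-\beta H(y)},\quad\beta\in\mathbb R.$$
These models are of the kind in (ii), with true coefficient $L$. The score of a record is $u_j(\beta;y)=E_\beta(H\mid y_{-j})-H(y)$. In both constructions $S_j$ is strictly decreasing, and the fitted $\beta_j$ is its unique zero.

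**Case 1: the patterns are almost nested and $\bar C>1$.** Here $|J|\ge2$. By continuity we can choose points $z^l\in\mathbb R^p$, $l\in J$, which differ from one another in every coordinate and satisfy
$$\Gamma=\sum_{l\in J}\pi_l(z^l)\,\omega_l-1>0,\qquad\text{where }\omega_l=\frac1{\pi_0(z^l)+\pi_l(z^l)}.$$
For every $j\in J$ it follows that
$$\pi_0(z^j)\,\omega_j-\sum_{k\in J\setminus\{j\}}\pi_k(z^k)\,\omega_k=-\Gamma.\tag{6}$$
Put $\bar\omega=\max_l\omega_l$, $q=\min_l\pi_0(z^l)/(2|J|)$ and $M=2\bar\omega/q$. Choose $\eta\in(0,1)$ with $\eta(1+M+2\bar\omega)<\Gamma/(2|J|)$.

Give $Y_i$ the levels $z_i^l$, each with weight $w=\eta/|J|$, and one further level $*$ with weight $1-\eta$. Define

- $H=0$ at each $z^l$;
- $H=\omega_l$ at the cell obtained from $z^l$ by changing coordinate $l$ to $*$;
- $H=\eta$ at every other cell containing a $*$;
- $H=M$ at all remaining cells.

As $L\to\infty$, $f$ tends to the uniform distribution on the points $z^l$.

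At $\beta=0$, model $j$ draws $*$ with probability $1-\eta$. Therefore, for $j\in J$,
$$u_j(0;y)\le g_j(y)+\eta(1+M),\qquad g_j(y)=\omega_j1\{y_{-j}=z^j_{-j}\}-H(y).$$
Call pattern $\{k\}$ *adverse* if the following holds for all $j\in J\setminus\{k\}$ and $l\in J$: when a record with $y_{-k}=z^l_{-k}$ is completed by the current imputation law, the mean of $g_j$ is at most $-\omega_k1\{l=k\}+2\eta\bar\omega$.

At the marginal start, with $L$ large, such a record receives a given level $z_k^{l'}$, $l'\ne l$, with probability at least $\pi_0(z^{l'})f(z^{l'})\ge q$. It then has $H=M$. So the mean of $g_j$ is at most $\bar\omega-qM=-\bar\omega$, and every singleton pattern starts adverse.

Pattern $\{k\}$ is also adverse after any step $k$ with $\beta_k\le0$. There are three kinds of imputed value.

- The value $z_k^l$ is drawn with probability at most $\eta$, because the normalizing sum is at least one. It gives $g_j\le\bar\omega$.
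- The value $*$ gives $g_j=-H\le-\omega_k1\{l=k\}$.
- Any other value gives $g_j\le\bar\omega-M\le-\bar\omega$.

Averaging over these gives the required bound.

Finally, if all singleton patterns are adverse, (6) yields
$$S_j(0)\le-\Gamma/|J|+\eta(1+M+2\bar\omega)+o(1).$$
The term $o(1)$ comes from replacing $f$ by its limit as $L\to\infty$. It is uniform over the imputation laws, since $|u_j|\le M$. Fix $L$ so large that the right side is negative. By induction on the steps, $\beta_j^{(t)}<0<L$ for every $j\in J$ and $t\ge1$. Thus (ii) fails.

**Case 2: the patterns are not almost nested.** Take non-nested patterns $r,r'$ with $|r|\ge2$. Relabel the variables, without changing the order in which they are visited, so that
$$1,2\in r,\qquad 3\notin r,\qquad 3\in r',\qquad 1\notin r'.$$
Let all variables be binary, let $w=1$, and put $H(y)=H_0(y_1,y_2,y_3)+\sum_{i>3}y_i$, where

| $y_1y_2y_3$ | 000 | 100 | 010 | 110 | 001 | 011 | 101 | 111 |
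|---|---|---|---|---|---|---|---|---|
| $H_0$ | 0 | 5 | 5 | 2 | 4 | 4 | 1 | 1 |

Let $h_j(y_{-j})$ be the change in $H$ when $y_j$ goes from 0 to 1, and let $\sigma(v)=(1+e^{-v})^{-1}$. Then $m_j(1\mid y_{-j},\beta)=\sigma(-\beta h_j)$ and $u_j=h_j\{\sigma(-\beta h_j)-y_j\}$. As the other two of $y_1,y_2,y_3$ run through $00,10,01,11$,
$$h_1=(5,-3,-3,-3),\qquad h_2=(5,-3,0,0),\qquad h_3=(4,-4,-1,-1).$$

Set $L=5s/2$ with $s$ large. Below, $\kappa$ denotes positive constants depending only on $p$ and the mechanism. Call a record *typical* if its true value is $0$. Typical records have mass at least $1/\kappa$ in every pattern, and all other records have total mass at most $\kappa e^{-L}$. A typical record used in regression $j$ has $y_j=0$.

*A lower bound on the coefficients.* Let $j\le3$ and $B>0$. At $\beta=-B$, a complete typical record has score at least $2$. Any other typical record has score at least $-4e^{-B}$, and $|u_j|\le5$ always. So for a fixed large $B$ and all large $s$, we have $S_j(-B)>0$, whatever the imputations. Hence $\beta_j>-B$ throughout. With $k_0=\sigma(-4B)$, it follows that $m_j(1\mid y_{-j})\ge k_0$ whenever $h_j<0$.

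*Upper bounds on the scores.* At $\beta=s$, every record has score at most $|h_j|e^{-s|h_j|}$. A typical record with $h_j<0$ has score at most $-1/2$.

Steps 1 and 2 alternate. For a typical record of pattern $r$, let $x$ be the probability that the one of $y_1,y_2$ which is not next to be redrawn equals 1. For a typical record of pattern $r'$, let $x'$ be the probability that $y_3=1$. Then
$$S_3(s)\le4e^{-4s}+\kappa e^{-L-s}-x/\kappa,\qquad S_1(s)\le5e^{-5s}+\kappa e^{-L-3s}-x'/\kappa.$$
Put $\eta=e^{-3s}$. For large $s$ we obtain two implications.

(A) If $x\ge\eta$ at a step 3, then $\beta_3<s$. Until the next step 3 we then have $x'\ge\min\{k_0,\sigma(-4s)\}\ge e^{-4s}/2$.

(B) If $x'\ge e^{-4s}/2$ at a step 1, then $\beta_1<s$.

*The evolution of $x$.* Typical records of pattern $r$ have $y_3=0$. So a step 1 or 2 with coefficient $\beta>-B$ replaces $x$ by
$$\Phi_\beta(x)=(1-x)\sigma(-5\beta)+x\sigma(3\beta)\ge k_0x.$$
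Put $v=e^{-\max(\beta,0)}$. For $x\le2\eta\le1/2$,
$$\Phi_\beta(x)-x=(1-x)\sigma(-5\beta)-x\sigma(-3\beta)\ge v^5/4-2\eta v^3.$$
If $\beta\le s$, then $v\ge e^{-s}$, and the right side is at least $e^{-5s}/8\ge e^{-6s}$. For any $\beta$, it is negative only if $v^2<8\eta$, so it is at least $-2\eta(8\eta)^{3/2}\ge-e^{-6s}$. Also, $\Phi_\beta$ is affine and $\Phi_\beta(1)\ge k_0\ge2\eta$. Checking the endpoints of $[\eta,1]$ and $[\eta+e^{-6s},1]$ gives a third implication.

(C) If $x\ge\eta$ and $-B<\beta\le s$, then $\Phi_\beta(x)\ge\eta+e^{-6s}$. If $x\ge\eta+e^{-6s}$ and $\beta>-B$, then $\Phi_\beta(x)\ge\eta$.

*Conclusion.* The cell $(1,1,1,0,\dots,0)$ has $H=1$, so the marginal start has $x\ge e^{-L}/\kappa$. Hence $x\ge k_0^2e^{-L}/\kappa\ge2\eta$ throughout the first iteration, including its end. In particular, (A) applies at the first step 3. From then on, (A), (B) and (C) show inductively that $x\ge\eta$ at all times and that $x\ge\eta+e^{-6s}$ before each step 2. Therefore $\beta_3^{(t)}<s=2L/5$ for every $t\ge1$, and (ii) fails. This proves Theorem 3.

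For Theorem 1, convergence is Theorem 2(a). Lemma 1 and (4) give $V_j^{\rm new}\le c_jV_{3-j}/(1-c_j)$, which yields the rate. Under MCAR, $c_1+c_2\le1$ rearranges to $\pi_1\pi_2\le\pi_0^2$, and Case 1 gives the converse. ∎

### Part 4: Proof of Theorem 4

Fix a nonempty pattern $r$ and put $k=|r|$. Any conditional probability of one coordinate is an average of full conditional probabilities, so it is at least $b$. Thus $f(y_r\mid y_{-r})\ge b^k$.

Let $e_r(y_{-r})$ be half the $L^1$ distance between $Q_r(\cdot\mid y_{-r})$ and $f(\cdot\mid y_{-r})$, and put $U_r^2=\int e_r^2\,dP_r$. Bounding the divergence by the chi-square distance gives
$$D(Q_r\|P_r)\le2b^{-k}U_r^2.\tag{7}$$
For $j\in r$, the marginal masses satisfy
$$Q_r(y_{-j})\le P_r(y_{-r})\le b^{-k}P_r(y_{-j})\le a_rb^{-k}P_0(y_{-j}).$$
Put $\mathcal D=\sum_rD(Q_r\|P_r)$. By Lemma 1 and (2), the fit at step $j$ has $\int d_j\,dP_0\le\mathcal D$. Hence $\int d_j\,dQ_r\le a_rb^{-k}\mathcal D$.

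Now index time $\tau$ by steps. Any $p$ consecutive steps redraw each coordinate in $r$ once. With the true conditionals, the resulting transition matrix has at least $2^k$ columns and entries at least $b^k$. It therefore contracts total variation by the factor $1-\delta_r$, where $\delta_r=(2b)^k$.

Replace the fitted conditionals by the true ones one at a time, starting from the last. By the inequalities of Pinsker and Jensen, each replacement contributes at most $(\int d_j\,dQ_r/2)^{1/2}$ to $U_r$, where $Q_r$ is the actual state at that step. So
$$U_r(\tau+p)\le(1-\delta_r)U_r(\tau)+\delta_rw_r\max_{\tau\le\tau'<\tau+p}\sqrt{\mathcal D(\tau')},\qquad w_r=\frac{k}{\delta_r}\Big(\frac{a_rb^{-k}}2\Big)^{1/2}.$$
Let $N=\max_rU_r/w_r$. By (7) and $k^24^{-k}\le1/4$, we have $\mathcal D\le\Lambda N^2/4$. Consequently
$$N(\tau+p)\le\Big\{1-\big(1-\sqrt\Lambda/2\big)\min_r\delta_r\Big\}\max_{\tau\le\tau'<\tau+p}N(\tau').$$
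The factor in braces is below one. Hence $N$, $\mathcal D$ and each $\int d_j\,dP_0$ decay geometrically. ∎

### Part 5: Proof of Theorem 5

We use the following standard consequence of symmetrization and the entropy integral bound (van der Vaart and Wellner 1996, Sections 2.2–2.3). Let $g_1,\dots,g_n$ be independent random vector functions on a bounded Euclidean set, with supremum norms and Lipschitz constants at most $F_1,\dots,F_n$. Then
$$E\sup\Big|\sum_i(g_i-Eg_i)\Big|^2\le\kappa\sum_iEF_i^2,\tag{8}$$
where $\kappa$ depends only on the set and the dimensions. Below, $\kappa$ may change from line to line, but never depends on $n$, $t$ or the start.

After the first iteration, every imputed $Y_k$ has been drawn using the current $\theta_k$. Let $Q_k$ be the random measure with the $y_{-k}$ marginal of $P_k$ and conditional $m_k(\cdot\mid y_{-k},\theta_k)$. Define $V_k$, $S_j$, $A$ and $K$ from these measures. Taylor expansion of $\log Z_j$ and the regularity conditions give
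$$\frac\mu2|\theta-\theta_j^*|^2\le\int d_j\,dP_0\le A,\qquad d_j\le\frac F2|\theta-\theta_j^*|^2.\tag{9}$$
In particular, $V_k$ and $A$ are bounded by constants.

Consider a step $j$ after the first iteration. Let $\widehat S_j$ be $n^{-1}$ times the score of the records used in the regression, and put $\xi=\sup_{\Theta_j}|\widehat S_j-S_j|$. The difference is a sum of three kinds of terms.

- The sampling error of the complete cases is controlled by (8) with envelope $F$.
- For pattern $\{k\}$, subtract from each score its mean over the imputed value. Apply (8) conditionally on the history just before these values were drawn. The conditional second moments of the envelopes are at most $G_k$.
- What remains for pattern $\{k\}$ is the sampling error of $1\{R=\{k\}\}E_{\theta_k}\{u_j(\theta;Y)\mid Y_{-k}\}$. As a function of $(\theta,\theta_k)$, this has supremum norm and Lipschitz constant at most $2G_k$, because $|\nabla_{\theta_k}m_k|\le Fm_k$. Apply (8) on $\Theta_j\times\Theta_k$.

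Together these give $E\xi^2\le\kappa/n$.

The new parameter satisfies $E\{(\theta_j-\theta_j^*)^T\widehat S_j(\theta_j)\}\ge-\kappa/n$. For maximum likelihood, the expression inside the expectation is nonnegative by convexity of $\Theta_j$. For a posterior draw with prior $\varpi$, apply the divergence theorem to $\theta-\theta_j^*$ times the posterior density. The boundary term is nonnegative by convexity, so
$$E_{\rm post}\big\{\dim\Theta_j+(\theta-\theta_j^*)^T\nabla\log\varpi(\theta)+n(\theta-\theta_j^*)^T\widehat S_j(\theta)\big\}\ge0.$$
The first two terms are bounded, which proves the claim.

Now (3), (9) and the Cauchy–Schwarz inequality give $EA\le EK+\kappa/n+\kappa\sqrt{EA/n}$. Hence $\sqrt{EA}\le\sqrt{EK}+\kappa/\sqrt n$. The numbers $EV_j/c_j$ therefore obey (5), with their maximum in place of $\Delta$ and with $\delta=\kappa/\sqrt n$. As in Part 2, they are at most $\kappa(C^t+1/n)$ throughout iteration $t\ge2$. The same bound follows for $EK$ and $EA$, and (9) completes the proof. The case $t=1$ follows from compactness. ∎

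## Appendix 2

### Examples

**The example of Section 1.** We have $1-f(0,0)\le81e^{-10}+18e^{-40}<0.004$. Consider the regression for $Y$. Suppose that true $(0,0)$ records lacking $X$ currently have $X=1$ with probability $v\ge0.9$. At $\beta=0$ the score of a record is $(4-7x)(0.9-y)$. The total score is therefore at most
$$0.9f(0,0)\{0.2\cdot4+0.4(4-7v)\}+4\{1-f(0,0)\}\le-0.108\cdot0.996+0.016<0.$$
The score is decreasing, so the fitted coefficient is negative and $m(y=1\mid x=0)>0.9$. By symmetry, the argument repeats at every step.

**Example 2 (A Noncanonical Link revisited).** Put $\Psi(v)=\exp(-e^v)$, $h(0)=1$ and $h(1)=-q$, where $q=2e/\min(\pi_1,\pi_2)$. For each of two binary variables, given the value $x$ of the other, use $m(1\mid x,\beta)=\Psi(\beta h(x))$. This is a complementary log-log model for the response zero, and its log-likelihood is strictly concave.

With $\Omega=\Psi/(1-\Psi)$, define $f$ by
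$$f(0,0):f(0,1):f(1,0):f(1,1)=1:\Omega(L):\Omega(L):\Omega(L)\Omega(-qL).$$
Both models are correct at $\beta=L$. Since $\Omega(L)\sim\exp(-e^L)$ and $\Omega(-qL)\sim e^{qL}$, we have $f(0,0)\to1$ as $L\to\infty$.

Start by imputing ones. Suppose that true $(0,0)$ records lacking the predictor currently have it imputed as one with probability at least $1/e$. At $\beta=0$, a record has score $h(x)/(e-1)$ if its response is zero, and $-h(x)$ otherwise. The total score is at most
$$\frac{f(0,0)}{e-1}\Big\{1-\frac{q\min(\pi_1,\pi_2)}e\Big\}+q\{1-f(0,0)\},$$
which is negative for large $L$. The fitted coefficient is then negative, so $m(1\mid0)>1/e$. By induction, every fitted coefficient is negative, although the true value is $L>0$.
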